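# The Price of Orthogonality in Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (sparse PCA) asks for loadings that are sparse, orthogonal, and explain much variance. Some methods enforce orthogonality exactly. Others, such as SPCArt, accept a small violation. We determine what this difference costs. Suppose that $r$ loadings of cardinality $k$ are orthonormal up to a small constant error in spectral norm, and that the dimension is at least a constant times $kr$. Exactly orthonormal loadings that explain nearly the same variance need cardinality $\exp(\Theta(\sqrt k))$ in the worst case. This cardinality always suffices, whatever the data and the number of loadings. For $\log(1/\eta)\le k^{0.49}$, reducing the violation to $\eta$ instead of zero costs $k^{\Theta(\log(1/\eta)/\log\log(1/\eta))}$. The obstruction occurs for random loadings. There, nearly orthogonal loadings of cardinality $\log^3 r$ explain all the variance, while orthonormal loadings of cardinality $r^{1/200}$ explain a vanishing fraction. The lower bounds use a polynomial test on graphs of large girth. The upper bounds use a sparse dilation built from expanders.

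## 1 Introduction

### 1.1 Sparse PCA

PCA describes $p$ variables by $r$ orthonormal loadings. These loadings usually involve every variable, which makes them hard to read. Sparse PCA therefore limits the cardinality of each loading, that is, its number of nonzero entries. A solution is then judged on three criteria: sparsity, explained variance, and orthogonality.

### 1.2 Orthogonality

Hu, Pan, Wang and Wu [1] argued that the third criterion deserves more attention. The literature treats it in two ways.

- **Exact orthogonality.** The constraint $X^TX=I$ is part of the problem. This is so in SCoTLASS [2] and in recent formulations with optimality guarantees [3, 4].
- **Near orthogonality.** The loadings only have to be close to orthonormal. SPCArt [1] rotates the PCA loadings and truncates their small entries, which perturbs their orthogonality.

One might expect the two treatments to have about the same optimum, with a small violation being repaired at a small cost in sparsity. When there are many loadings, this is false.

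### 1.3 Our Results

We start from nearly orthonormal loadings of cardinality $k$. We ask what cardinality is needed to keep their explained variance under a tighter tolerance $\eta$. The new loadings may be arbitrary, so rotations and changes of support are allowed. Table 1 gives the answer.

**Table 1.** Necessary and sufficient cardinality in the worst case (Theorem 4).

| tolerance $\eta$ | cardinality |
|---|---|
| constant | $k^{\Theta(1)}$ |
| $e^{-\ell}$, with $3\le \ell\le k^{0.49}$ | $k^{\Theta(\ell/\log \ell)}$ |
| at most $k^{-\sqrt k}$, including $0$ | $\exp(\Theta(\sqrt k))$ |

There are four contributions. (1) We prove the lower bounds in Table 1, and show that exact orthogonality can lose almost all the variance. (2) We give an orthogonalization procedure that attains these bounds. (3) We show that the loss is typical for random sparse loadings. (4) We separate the objective of SPCArt from the exactly orthogonal formulations, with either an $\ell_0$ or an $\ell_1$ constraint.

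Section 2 reviews earlier work, and Section 3 states the main theorems. Sections 4 and 5 present the obstruction and the construction. Section 6 compares SPCArt with SCoTLASS, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

*1. Nearly orthogonal loadings.* The closest work is [1], which bounds the sparsity, nonorthogonality and explained variance of a truncated orthonormal basis. Bounds on orthogonality after truncation also appear in [5], and rotated sparse bases are developed in [6]. These results go from an orthonormal basis to a sparse one. We study the way back.

*2. Exactly orthogonal loadings.* Cory-Wright and Pauphilet [3] impose sparsity and orthogonality together and derive semidefinite relaxations. Del Pia and Zhou [4] prove NP-hardness and, in a fixed-rank setting, give an approximation scheme with exactly orthonormal output. Disjoint supports, a special case, are treated in [7]. Vu and Lei [8] define column-sparse subspaces through exactly orthonormal sparse bases.

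*3. Orthogonalization.* Gram–Schmidt gives orthonormal loadings of cardinality at most $kr$, which grows with $r$. If the rows of $X$ are also sparse, polynomial approximation of $X(X^TX)^{-1/2}$ gives tolerance $\eta$ with cardinality $k^{O(\log(1/\eta))}$; see [9] for such estimates. That bound diverges as $\eta\to0$.

*4. Tools for the lower bound.* Correlations that are realizable on every small part of a locally tree-like graph come from work on Sherali–Adams integrality gaps [10, 11]. We combine them with Maurey's sampling argument [12] and with Markov's inequality for polynomials, used as in [13].

*5. Tools for the upper bound.* Embedding a function of a sparse matrix in an isometry is central to quantum singular value transformation [14]. The rate $\ell/\log\ell$ is familiar from Hamiltonian simulation [15]. The lower bounds there count oracle queries, so they do not constrain a sparse matrix chosen with full knowledge of the input. Replacing vertices by expanders goes back to [16]. Our use of a kernel projector to avoid a logarithmic factor is inspired by span programs and transducers [17, 18].

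We know of no earlier superpolynomial lower bound on the cardinality needed to make nearly orthogonal loadings exactly orthogonal at a constant loss of variance.

## 3 The Price of Orthogonality

Table 2 lists the notation. Logarithms are natural.

**Table 2.** Major notations.

| notation | interpretation |
|---|---|
| $A\in\mathbb R^{n\times p}$ | nonzero data matrix |
| $V\in\mathbb R^{p\times r}$ | the first $r$ PCA loadings |
| $X,Y\in\mathbb R^{p\times r}$ | sparse loadings, with columns $X_j,Y_j$ |
| $\Pi_X$ | orthogonal projector onto the span of $X$ |
| $\lVert\cdot\rVert$ | spectral norm, or Euclidean norm of a vector |
| $\langle P,Q\rangle$ | $\operatorname{tr}(P^TQ)$ |
| $g(W)$, for odd $g$ | $\sum_i g(\sigma_i)u_iv_i^T$, where $\sum_i\sigma_iu_iv_i^T$ is the SVD of $W$ |

### 3.1 Motivation

Let each loading have $k$ entries $\pm1/\sqrt k$ with random signs, and let each variable be shared by about $d\ll k$ loadings. The inner products are tiny and largely cancel, so the loadings are nearly orthonormal.

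Exact orthogonality requires each inner product to vanish separately. One repair gives every overlapping pair a private new variable. A loading has about $kd$ such pairs, each costing energy $1/k$. After normalization, only about $1/d$ of its energy is left on the original variables. We will see that no scheme of moderate cardinality does much better.

### 3.2 Definitions

**Definition 1.** A matrix $X\in\mathbb R^{p\times r}$ is a **$(k,\delta)$-basis** if each column has at most $k$ nonzero entries and $\|X^TX-I\|\le\delta$.

**Definition 2.** As in [1], the **cumulative percentage of explained variance** is $\mathrm{CPEV}(X)=\|A\Pi_X\|_F^2/\|A\|_F^2$.

CPEV depends only on the span, so nonorthogonal loadings gain nothing by counting variance twice.

**Definition 3.** Fix $0<\delta\le1/2$ and $0<\varepsilon<1$. The **price** $\mathcal K(k,\eta)$ is the least $K$ with the following property. For all $r$, all $p\ge C_0kr$, all data $A$ and every $(k,\delta)$-basis $X\in\mathbb R^{p\times r}$, there is a $(K,\eta)$-basis $Y\in\mathbb R^{p\times r}$ with
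$$\mathrm{CPEV}(Y)\ge \mathrm{CPEV}(X)-\varepsilon\,\mathrm{CPEV}(V).$$

Here $C_0$ is an absolute constant fixed in Appendix B.3. Up to this constant, the condition on $p$ says that $r$ disjoint supports would fit. Only the upper bounds use it.

### 3.3 Main Theorems

We answer three questions.

1. How large is the price?
2. How much variance can be lost if it is not paid?
3. Does the loss occur for ordinary loadings?

**Theorem 4.** Fix $\delta,\varepsilon$ as above and $0<a<1/2$. There are constants $c,C>0$ such that the following hold for all large $k$.

(i) If $0\le\eta\le k^{-\sqrt k}$, then
$$e^{c\sqrt k}\le \mathcal K(k,\eta)\le e^{C\sqrt k}.$$

(ii) If $\eta=e^{-\ell}$ with $3\le\ell\le k^{1/2-a}$, then
$$k^{c\ell/\log\ell}\le\mathcal K(k,\eta)\le k^{C\ell/\log\ell}.$$

So exact orthogonality has a finite price that does not depend on $p$ or $r$. The price is exponential in $\sqrt k$, however small the fixed violation $\delta$ is, and even if we are willing to lose 99% of the variance.

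**Theorem 5.** For each $0<\delta\le 1/2$ there is $C$ with the following property. For all large $k$ and all $K\ge2$, there are data and a $(k,\delta)$-basis $X$ with $\mathrm{CPEV}(X)=1$ such that every $(K,0)$-basis $Y$ with the same number of columns has
$$\mathrm{CPEV}(Y)\le C\,\frac{\log K}{\sqrt k}.$$

The hard instances come from the following **random model**. Let $p\ge m\ge k$. The $r$ columns of $B\in\{0,\pm1\}^{p\times r}$ are independent. Each is supported on a uniformly random $k$-subset of $\{1,\dots,m\}$ and has independent fair signs there. Put $X=B/\sqrt k$ and take any data with $A^TA=XX^T$. Then $\mathrm{CPEV}(X)=1$.

**Theorem 6.** In the random model, let $r\to\infty$ with $(\log r)^3\le k\le r^{1/5}$. Let $m/r\to\infty$ with $m/r\le k^{1/40}$. Then, in probability,
$$\|X^TX-I\|\to0,\qquad \sup\{\mathrm{CPEV}(Y):\ Y\text{ is an }(r^{1/200},0)\text{-basis}\}\to0 .$$

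These principal subspaces therefore have very sparse, asymptotically orthonormal bases. Yet they are asymptotically orthogonal to every $r$-dimensional subspace that is column sparse in the sense of [8], up to cardinality $r^{1/200}$.

## 4 An Obstruction from Large Girth

A matrix $B\in\{0,\pm1\}^{p\times r}$ defines a bipartite graph, in which variable $i$ is joined to loading $j$ when $B_{ij}\ne0$. Assume that this graph has no cycle of length at most $4L$, where $L\ge1$ is an integer. Two vertices are then joined by at most one path with at most $2L$ edges.

For $1\le l\le L$, define a $p\times p$ matrix $P_l$. Its $(i,i')$ entry is the product of the signs along the path with $2l$ edges from $i$ to $i'$, or zero if there is no such path. Let $P_0$ be the diagonal indicator of the nonzero rows of $B$. Our test matrix is
$$M(u)=\sum_{l=0}^Lu^lP_l .$$
It need not be positive semidefinite, but vectors of small $\ell_1$ norm can hardly detect this.

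**Lemma 7.** Let $N\ge2$ be an integer and $0\le u\le N^{-3/L}/8$. Then $v^TM(u)v\ge-4\|v\|_1^2/N$ for all $v\in\mathbb R^p$.

If $Y$ is sparse and orthonormal, then both $Q=YY^T$ and $I-Q=(I-Q)^2$ are sums of outer products of vectors that are sparse on average. Hence $\langle Q,M(u)\rangle$ is bounded on both sides. It is a polynomial of degree at most $L$, so its derivative at zero is small. That derivative is the off-diagonal part of the explained variance.

**Proposition 8.** Let $B$ be as above, with at most $d$ nonzero entries per row and at most $m$ nonzero rows, where $m\ge r$. Let $N\ge2$ be an integer, $0<u\le N^{-3/L}/8$, and $\mu\ge\max\{1,\sum_l u^l\|P_l\|\}$. Suppose that $Y\in\mathbb R^{p\times r}$ satisfies one of the following:

(a) $Y$ is a $(K,\eta)$-basis, with $8K^2\le N$ and $\eta\mu\le1/4$;

(b) $Y^TY=I$ and $\|Y_j\|_1\le t$ for all $j$, with $16t^4\mu\le N$.

Then
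$$\|B^TY\|_F^2\le 2dr+\frac{3mL^2}{u}.$$

This bound is deterministic. It assumes nothing about the location of the supports of $Y$, or about the sparsity of its rows. For the random model it takes the following form.

**Proposition 9.** In the random model, let $k\ge2$, $r\ge k^5$, $\rho=r/m\le1/2$ and $\log m\le\rho k/6$. There is an absolute constant $C_1$ such that the following holds with probability at least $1-1/m-2/\sqrt k-C_1\rho^{1/4}$.

The matrix $X$ is a $(k,\rho^{1/4})$-basis. Moreover, let $L\ge1$ and $N\ge2$ be any integers with $k^{5L}\le r$, let $0<u\le N^{-3/L}/8$, and let $\mu\ge(1+9ku)^L$. Then every $Y$ satisfying (a) or (b) has
$$\mathrm{CPEV}(Y)\le 8\rho+\frac{6L^2}{\rho ku}+\frac1{\sqrt k}.\tag{1}$$

Appendix A derives the lower bounds from (1).

## 5 Orthogonalization by Sparse Dilation

The construction restores orthogonality by adding entries on variables that $X$ does not use.

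**Theorem 10.** Let $g:[-1,1]\to[-1,1]$ be odd and continuous, and let $\tau>0$. There is $C=C(g,\tau)$ with the following property. Let $W\in\mathbb R^{p\times r}$ have $\|W\|\le1$, at most $k$ nonzero entries per column, and at most $d$ per row, where $d\ge k\ge2$. Then there are matrices $Y_0\in\mathbb R^{p\times r}$ and $Y_1$ such that

- $\|Y_0-g(W)\|\le\tau$, and $Y_0$ vanishes on the zero rows of $W$;
- $Y_1$ has at most $C_2kr$ rows, where $C_2$ is an absolute constant;
- $\begin{bmatrix}Y_0\\Y_1\end{bmatrix}$ is an $(e^{C\sqrt d},0)$-basis.

For each $\ell\ge3$, the same holds with a $(d^{C\ell/\log\ell},e^{-\ell})$-basis in the last item.

A polynomial of degree $O(\sqrt d)$ in $W$ would give cardinality $d^{O(\sqrt d)}$, which misses the lower bound by a logarithm in the exponent. We avoid this loss by encoding $W$ in the kernel of a matrix with a bounded number of entries in each row and column. The polynomial is applied to that matrix instead.

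A sparse basis may have some dense rows. There are few of them, and Algorithm 1 treats them separately.

**Algorithm 1: Sparse orthogonalization**

1. **Input:** data $A$, a $(k,\delta)$-basis $X$, a loss $\varepsilon$, a tolerance $\eta$. Put $\theta=\varepsilon/8$ and $d=\lceil k/\theta\rceil$.
2. Splitting: let $I_{\mathcal H}$ have as columns the coordinate vectors of the rows of $X$ with more than $d$ nonzero entries. Put $W=(X-I_{\mathcal H}I_{\mathcal H}^TX)/2$.
3. Dilation: apply Theorem 10 to $W$, with $g(x)=x/\max\{|x|,\theta\}$, $\tau=\theta$, and tolerance at most $\min\{\eta,\theta\}$. Place $Y_1$ on zero rows of $X$.
4. Sign: among $Y^\pm=[I_{\mathcal H},\,Y_0\pm Y_1]$, choose the one with larger $\|AY^\pm\|_F$.
5. **Output:** its $r$ columns $y$ with the largest $\|Ay\|$.

Appendix B shows that the output attains the upper bounds of Theorem 4.

## 6 Relation to SPCArt and SCoTLASS

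SPCArt with truncation by sparsity [1] has the objective
$$\min_{\hat X,R}\|V-\hat XR\|_F^2\quad\text{s.t.}\quad\|\hat X_j\|_0\le k,\ \ \|\hat X_j\|=1,\ \ R^TR=I.\tag{2}$$
SCoTLASS [2] requires exact orthogonality and bounds the $\ell_1$ norm of each loading. Since an $\ell_1$ bound allows many tiny entries, it could conceivably avoid the obstruction. It does not.

**Corollary 11.** Fix $0<\delta\le1/2$ and $0<\varepsilon_0<1$. There is $c>0$ such that, for all large $k$, there are $r$ and data with the following three properties.

1. Every global minimizer of (2) has $\mathrm{CPEV}(\hat X)\ge1-2\delta^2$.
2. Any $r$ orthonormal loadings of cardinality at most $e^{c\sqrt k}$ have CPEV at most $\varepsilon_0$.
3. Any $r$ orthonormal loadings of $\ell_1$ norm at most $e^{ck^{1/8}}$ have CPEV at most $\varepsilon_0$.

Items 2 and 3 concern the feasible sets, so a better solver cannot close the gap. Item 1 concerns the optimum of (2). We make no claim about the convergence of the SPCArt iteration.

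## 7 Conclusion

Near orthogonality and exact orthogonality lead to different sparse PCA problems. Any constant tolerance has a polynomial price in cardinality, while zero tolerance has price $\exp(\Theta(\sqrt k))$. The tolerance that SPCArt allows can therefore be necessary for explaining any constant fraction of the variance. The effect requires many loadings, since cardinality $kr$ always suffices. We have not optimized the constants.

Two questions remain open. (1) What is the price when $p$ is only a constant multiple of $r$? Our lower bounds apply there, but the construction lacks spare variables. (2) What is the exact price in the range $k^{1/2-o(1)}\le\log(1/\eta)\le\sqrt k\log k$ between the two parts of Theorem 4?

## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 7

Since $M=M(u)$ vanishes outside the nonzero rows of $B$, we may assume that $v$ is supported on those rows.

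*Small support.* Suppose first that the support $S$ of $v$ has at most $N$ elements. Let $\mathcal F$ be the subgraph formed by $S$ and all paths with at most $2L$ edges between points of $S$. It has at most $N+(L-1)\binom N2\le LN^2$ variable vertices.

Keep all variable vertices of $\mathcal F$, and keep each loading vertex independently with probability $u$. In each component of the kept graph, choose a rooted spanning tree and give the root an independent fair sign. Propagate the sign along the tree, multiplying by the entry of $B$ on each edge. This gives random signs $\sigma_i$ for $i\in S$.

Fix distinct $i,i'\in S$. If they are joined by a kept path with at most $2L$ edges, let $\xi$ be the product of its signs. Otherwise let $\xi=0$. Then $\mathbb E\xi=M_{ii'}$. Given the kept graph, the conditional mean of $\sigma_i\sigma_{i'}$ equals $\xi$, unless a kept path with more than $2L$ edges joins $i$ to $i'$.

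By the girth assumption, a path with $2l$ edges from $i$ to $i'$ is determined by its interior vertices at positions $2L,4L,\dots$. So $\mathcal F$ contains at most $(LN^2)^{l/L}\le(2N^{2/L})^l$ such paths. Each is kept with probability $u^l$. Hence
$$|\mathbb E\sigma_i\sigma_{i'}-M_{ii'}|\le2\sum_{l>L}(2uN^{2/L})^l\le2\sum_{l>L}\Big(\frac{N^{-1/L}}4\Big)^l\le\frac1N .$$
The diagonal entries agree, and $\mathbb E\sigma\sigma^T$ is positive semidefinite. Therefore $v^TMv\ge-\|v\|_1^2/N$.

*General support.* Normalize so that $\|v\|_1=1$. Let $\hat v$ be the average of $N$ independent vectors, each equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$. The first part applies to $\hat v$, so
$$-\frac1N\le\mathbb E\,\hat v^TM\hat v=\Big(1-\frac1N\Big)v^TMv+\frac1N .$$
Thus $v^TMv\ge-2/(N-1)\ge-4/N$. ∎

### A.2 Proof of Proposition 8

Put $Q=YY^T$, $w_i=(I-Q)e_i$, and $f(s)=\langle Q,M(s)\rangle$ for $0\le s\le u$. In both cases $0\preceq Q\preceq2I$, so $\|w_i\|\le1$ and $\|Y_j\|^2\le2$. We have
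$$f(s)=\sum_jY_j^TM(s)Y_j.\tag{3}$$
The identity $I-Q=(I-Q)^2+Y(I-Y^TY)Y^T$ also gives
$$f(s)=\operatorname{tr}M(s)-\sum_iw_i^TM(s)w_i-\langle I-Y^TY,\;Y^TM(s)Y\rangle.\tag{4}$$
Note that $\operatorname{tr}M(s)\le m$ and $\|M(s)\|\le\mu$.

*Case (a).* Here $\|Y_j\|_1^2\le2K$, so (3) and Lemma 7 give $f(s)\ge-8Kr/N\ge-r$.

If row $i$ of $Y$ is zero, then $w_i=e_i$ and $w_i^TM(s)w_i\ge0$. Otherwise $Q_{ii}>0$, so
$$\|w_i\|_1^2\le\|w_i\|_0\le\|Qe_i\|_0 .$$
The matrix $Q$ has at most $K^2r$ nonzero entries. By Lemma 7, the sum in (4) is at least $-4K^2r/N\ge-r/2$. The last term of (4) has absolute value at most $\eta\mu\|Y\|_F^2\le r/2$. Thus $f(s)\le m+r$.

*Case (b).* Here $t\ge1$, and (3) gives $f(s)\ge-4t^2r/N\ge-r$.

Let $\bar w_i$ be the restriction of $w_i$ to the nonzero rows of $B$. Then $\sum_i\|\bar w_i\|_1\le m+t^2r\le2t^2m$, and
$$w_i^TM(s)w_i\ge-\min\Big\{\frac{4\|\bar w_i\|_1^2}N,\ \mu\Big\}\ge-2\|\bar w_i\|_1\sqrt{\mu/N}\ge-\frac{\|\bar w_i\|_1}{2t^2}.$$
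The last term of (4) vanishes, so $f(s)\le2m$.

In both cases $f$ maps $[0,u]$ into $[-m,2m]$. Markov's inequality states that a polynomial of degree at most $L$ bounded by $1$ on $[-1,1]$ has derivative bounded by $L^2$ there. After rescaling,
$$\langle Q,P_1\rangle=f'(0)\le 3mL^2/u .$$
Finally, $BB^T=D+P_1$, where $D$ is diagonal with entries in $[0,d]$. Hence $\|B^TY\|_F^2=\langle Q,D\rangle+\langle Q,P_1\rangle\le2dr+3mL^2/u$. ∎

### A.3 Proof of Proposition 9

*Row degrees.* Each of the first $m$ row degrees is binomial with mean $\rho k$. By Chernoff's bound, all are at most $d=2\rho k\le k$, except with probability $me^{-\rho k/3}\le1/m$.

*Near orthogonality.* We use [19, Theorem 3.5]. Let $Z$ be an $r\times m$ matrix with independent centered entries bounded by $1$. Let $\sigma_R^2$ and $\sigma_C^2$ be the largest row and column sums of their variances. Then
$$\mathbb E\|ZZ^T-\mathbb EZZ^T\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sqrt{\log m}+\log m\big).$$
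Condition on supports with row degrees at most $d$, and apply this to the transpose of the first $m$ rows of $B$. Here $\sigma_R^2=k$ and $\sigma_C^2\le2\rho k$. Since $\log m\le\rho k$, we obtain $\mathbb E\|X^TX-I\|\le C_1\sqrt\rho$. So $\|X^TX-I\|\le\rho^{1/4}$, except with probability $C_1\rho^{1/4}$.

*Short cycles.* Let $L_0$ be the largest integer with $k^{5L_0}\le r$. A column contains two given variables with probability at most $(k/m)^2$. So the expected number of cycles of length $2j$ is at most $(rm)^j(k/m)^{2j}\le k^{2j}$. The sum over $j\le2L_0$ is at most $2k^{4L_0}\le2r/k$.

Except with probability $2/\sqrt k$, there are thus at most $r/\sqrt k$ such cycles. Set one column of each cycle to zero, and call the result $B'$. Its graph has no cycle of length at most $4L$, for every $L\le L_0$.

*Path matrices.* Let $\mathcal A$ be the signed adjacency matrix of the graph of $B'$, and $\mathcal D$ its degree matrix. Then $\|\mathcal A\|=\|B'\|\le2\sqrt k$, and all degrees are at most $k$. Let $\mathcal N_n$ count the nonbacktracking walks with $n$ edges, each weighted by the product of its signs. Then
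$$\mathcal N_1=\mathcal A,\qquad \mathcal N_2=\mathcal A^2-\mathcal D,\qquad \mathcal N_{n+1}=\mathcal N_n\mathcal A-\mathcal N_{n-1}(\mathcal D-I)\quad(n\ge2).$$
Induction gives $\|\mathcal N_n\|\le(3\sqrt k)^n$. For $1\le l\le L$, the matrix $P_l$ of $B'$ is a submatrix of $\mathcal N_{2l}$. Hence $\sum_lu^l\|P_l\|\le(1+9ku)^L\le\mu$.

*Explained variance.* We have $\|A\|_F^2=r$, and $\Pi_Y\preceq2YY^T$ under (a) or (b). The removed columns contribute at most $1/\sqrt k$ to the CPEV. Proposition 8, applied to $B'$, gives
$$\mathrm{CPEV}(Y)=\frac{\|B^T\Pi_Y\|_F^2}{kr}\le\frac1{\sqrt k}+\frac2{kr}\Big(4\rho kr+\frac{3mL^2}u\Big).$$
This is (1). ∎

### A.4 Lower Bounds in Theorem 4

Fix $0<\varepsilon_0<1-\varepsilon$. Choose $\rho$, the reciprocal of an integer, with $\rho^{1/4}\le\min\{\delta,1/(2C_1)\}$ and $8\rho\le\varepsilon_0/3$. Put $b=18/(\rho\varepsilon_0)$. For an integer $1\le L\le\sqrt k$, take
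$$r=k^{5L},\qquad m=r/\rho,\qquad u=bL^2/k,\qquad\mu=(10bL^2)^L .$$
For large $k$, Proposition 9 applies and its event has positive probability, for any $p\ge m$. The right side of (1) is at most $\varepsilon_0$, while $\mathrm{CPEV}(X)=\mathrm{CPEV}(V)=1$. Taking $N=8K^2$, we conclude that $\mathcal K(k,\eta)>K$ whenever
$$8K^2\le\Big(\frac k{8bL^2}\Big)^{L/3}\qquad\text{and}\qquad4\eta\,(10bL^2)^L\le1.\tag{5}$$

*(i)* Take $L=\lfloor\sqrt{k/(64b)}\rfloor$. The first condition in (5) holds if $8K^2\le2^L$. The second holds because $4(10bL^2)^L\le k^L\le k^{\sqrt k}$. So $\mathcal K(k,\eta)\ge e^{c\sqrt k}$.

*(ii)* Put $c_1=1/(2+\log(40b))$ and $L=\lfloor c_1\ell/\log\ell\rfloor$. Suppose that $L\ge1$. Then $4(10bL^2)^L\le(40b\ell^2)^L\le e^\ell$, which is the second condition. Since $L\le k^{1/2-a}$, we have $k/(8bL^2)\ge k^a$ for large $k$. Hence
$$\mathcal K(k,\eta)\ge k^{aL/6}/\sqrt8\ge k^{c\ell/\log\ell}.$$

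If $L=0$, then $\ell/\log\ell<1/c_1$, and it suffices to show $\mathcal K(k,\eta)\ge(1-\varepsilon)k$. Take $r=1$, let $X$ have $k$ entries equal to $1/\sqrt k$, and let $A^TA=XX^T$. A loading of cardinality $K$ then has CPEV at most $K/k$. ∎

### A.5 Proofs of Theorems 5 and 6

*Theorem 5.* Put $N=8K^2$, $L=\lceil\log N\rceil$ and $u=e^{-3}/8$. We may assume that $L/\sqrt k$ is below a small constant depending on $\delta$, since otherwise the claim is trivial for large $C$.

Take $r=k^{5L}$ and $\rho=1/\lfloor\sqrt k/L\rfloor$, so that $L/\sqrt k\le\rho\le2L/\sqrt k$. For large $k$ we have $\log m\le6L\log k\le\rho k/6$. So Proposition 9 applies with $\eta=0$, and its event has positive probability. Each term of (1) is $O(L/\sqrt k)$, and $L=O(\log K)$. ∎

*Theorem 6.* Put $K=\lfloor r^{1/200}\rfloor$, $N=8K^2$ and $L=\lfloor\log r/(5\log k)\rfloor\ge1$. Then $\log r/(10\log k)\le L\le k^{1/3}$. It follows that $N^{3/L}\le512k^{3/10}$, so we may take $u=k^{-3/10}/4096$.

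Since $\log m\le2k^{1/3}$ and $\rho k\ge k^{39/40}$, Proposition 9 applies. Its probability tends to one because $\rho\to0$. The middle term of (1) is
$$O\big(k^{2/3+1/40+3/10-1}\big)=O(k^{-1/120}),$$
and the other two terms also tend to zero. ∎

### A.6 Proof of Corollary 11

Use the instance of A.4(i), with the given $\varepsilon_0$. Item 2 was proved there.

For item 1, the matrix $U=X(X^TX)^{-1/2}$ is a rotation of $V$, and $\|U-X\|_F^2\le\delta^2r$. So the optimal value of (2) is at most $\delta^2r$. Every minimizer therefore has $\|(I-\Pi_{\hat X})V\|_F^2\le\delta^2r$. Since $A^TA\preceq2VV^T$ and $\|A\|_F^2=r$, we get $1-\mathrm{CPEV}(\hat X)\le2\delta^2$.

For item 3, apply (1) to the same instance with the smaller value $L=\lfloor c_2k^{1/8}\rfloor$. Take $u=bL^2/k$, $\mu=(10bL^2)^L$, $t=2^L$, and
$$N=\lceil16t^4\mu\rceil\le(5120bL^2)^L .$$
The condition $u\le N^{-3/L}/8$ follows from $8bL^2(5120bL^2)^3\le k$, which holds for small $c_2$. Case (b) now gives $\mathrm{CPEV}(Y)\le\varepsilon_0$. ∎

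## Appendix B. Proofs of the Upper Bounds

Call a matrix *$s$-sparse* if each row and each column has at most $s$ nonzero entries. A product of an $s$-sparse and an $s'$-sparse matrix is $ss'$-sparse. A polynomial of degree $n$ in an $s$-sparse square matrix is $(s+1)^n$-sparse. We use two classical facts.

**Expanders** (see [20, Section 2]). There is an absolute constant $0<\gamma<1$ such that, for every $n\ge1$, some symmetric $O(1)$-sparse $n\times n$ matrix $\Lambda$ satisfies
$$\gamma(I-\mathbf 1\mathbf 1^T/n)\preceq\Lambda\preceq I-\mathbf 1\mathbf 1^T/n .$$
One takes a scaled Laplacian of a bounded-degree expander.

**Markov–Lukács theorem** [21, Theorem 1.21.1]. A real polynomial of degree at most $2n+1$ that is nonnegative on $[0,1]$ equals $s\,q_1(s)^2+(1-s)q_2(s)^2$, for real polynomials $q_1,q_2$ of degree at most $n$. If the degree is smaller than $2n+1$, add a small positive multiple of $s^{2n+1}$ and pass to a limit.

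### B.1 Two Basic Dilations

Let $W$ be as in Theorem 10.

**Lemma 12.** Let $\chi(x)=x/(1+x^2)$ and $0<\beta<1$. There are $\exp(O_\beta(\sqrt d))$-sparse matrices $W'$ and $Z$ with
$$W'^TW'+Z^TZ=I,\qquad\|W'-\chi(W)\|\le2\beta .$$
The matrix $W'$ vanishes on the zero rows of $W$. The matrix $Z$ has $O(kr)$ rows, with an absolute constant.

*Proof.* Delete the zero rows of $W$. Treat each zero column separately, by giving it a private unit entry in $Z$. We may then assume that $W$ has no zero row or column.

*Step 1: factorization.* Form a set $E$ containing $n_{ij}=\lceil\sqrt k\,|W_{ij}|\rceil$ copies of each position $(i,j)$. All rows and columns of $W$ have norm at most $1$. So column $j$ owns $n_{\cdot j}\le2k$ copies, and row $i$ owns $n_{i\cdot}\le d+\sqrt{kd}\le2d$ copies. In particular $|E|\le2kr$.

Let $F\in\mathbb R^{E\times r}$ have as columns the normalized indicators of the column groups. Let $G\in\mathbb R^{E\times p}$ be the same for the row groups. Both have orthonormal columns.

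Put $\alpha=2\sqrt d$. Let $S$ be the diagonal matrix whose entry at each copy of $(i,j)$ is $W_{ij}\sqrt{n_{i\cdot}n_{\cdot j}}/(\alpha n_{ij})$. Then
$$\|S\|\le1,\qquad W=\alpha\,G^TSF .$$

*Step 2: a sparse matrix whose kernel encodes $W$.* Put an expander matrix on each column group, and let $\Lambda_F$ be their direct sum. Define $\Lambda_G$ in the same way from the row groups. Their kernels are the ranges of $F$ and $G$, and their pseudoinverses have norm at most $1/\gamma$.

With $\kappa=\beta\gamma$, define a linear map on $(\mathbb R^E)^3$ by
$$T(z,\phi,y)=\big(\Lambda_Fz,\ \ \Lambda_Gy,\ \ \kappa(Sz-y/\alpha)-\Lambda_G\phi\big).$$
Its matrix is $O(1)$-sparse, with entries bounded by $1$.

A vector in $\ker T$ has $z=Fx$ and $y=Gw$. Applying $G^T$ to the third component gives $w=Wx$. Then $\phi=\Gamma x+Gw'$, where $w'$ is arbitrary and $\Gamma=\kappa\Lambda_G^+SF$ has norm at most $\beta$.

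So $\ker T$ is the orthogonal sum of $\{(0,Gw',0)\}$ and the range of $\Psi x=(Fx,\Gamma x,GWx)$. Let $\Pi$ be the projector onto $\ker T$, and let $\Pi_{yz}$ be its block from $z$ to $y$. Then
$$G^T\Pi_{yz}F=W(\Psi^T\Psi)^{-1}=W(I+W^TW+\Gamma^T\Gamma)^{-1}.\tag{6}$$
This is within $\beta^2$ of $\chi(W)=W(I+W^TW)^{-1}$.

*Step 3: the gap.* Let $(h_1,h_2,h_3)$ be a unit vector in the range of $T$. Define
$$z=\Lambda_F^+h_1,\qquad y=\Lambda_G^+h_2+\alpha GG^T(Sz-h_3/\kappa),\qquad\phi=\Lambda_G^+\big(\kappa(Sz-y/\alpha)-h_3\big).$$
The last bracket is annihilated by $G^T$, so it lies in the range of $\Lambda_G$. Also $h_1$ and $h_2$ lie in the ranges of $\Lambda_F$ and $\Lambda_G$. Hence $T(z,\phi,y)=(h_1,h_2,h_3)$.

Moreover $\|z\|\le1/\kappa$, $\|y\|\le3\alpha/\kappa$ and $\|\phi\|\le5/\kappa$. Every nonzero singular value of $T$ is therefore at least $\kappa/(9\alpha)$.

*Step 4: an exact isometry.* Choose an absolute constant $0<c_0\le1$ such that $H=c_0^2T^TT$ has absolute row sums at most $1$. Then
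$$I-H=\sum_{i<j}|H_{ij}|\,v_{ij}v_{ij}^T+\sum_i\Big(1-\sum_j|H_{ij}|\Big)e_ie_i^T,\qquad v_{ij}=e_i-\operatorname{sign}(H_{ij})e_j .$$
So $I-H=J^TJ$ for an $O(1)$-sparse matrix $J$ with $O(|E|)$ rows.

The nonzero eigenvalues of $H$ lie in $[\lambda,1]$, where $\lambda=(c_0\kappa/(9\alpha))^2$. Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, and put
$$q(s)=\mathrm{Ch}_n\Big(\frac{1+\lambda-2s}{1-\lambda}\Big)\Big/\mathrm{Ch}_n\Big(\frac{1+\lambda}{1-\lambda}\Big).$$
Then $q(0)=1$, $|q|\le1$ on $[0,1]$, and $|q|\le2e^{-2n\sqrt\lambda}$ on $[\lambda,1]$. Thus $\|q(H)-\Pi\|\le\beta$ for some $n=O_\beta(\sqrt d)$.

By the Markov–Lukács theorem, write $1-q^2=s\,q_1^2+(1-s)q_2^2$. The matrix
$$\begin{bmatrix}q(H)\\ c_0T\,q_1(H)\\ J\,q_2(H)\end{bmatrix}$$
has exactly orthonormal columns. It is $e^{O(n)}$-sparse and has $O(kr)$ rows.

Multiply it on the right by the isometry $x\mapsto(Fx,0,0)$. On the $y$-part of the top block, apply an orthogonal matrix that is block diagonal over the row groups and whose rows include those of $G^T$. These operations preserve orthonormality and increase the sparsity parameter by a factor of at most $4kd$.

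The rows coming from $G^T$ form $W'=G^Tq(H)_{yz}F$. Let $Z$ consist of all the other rows. By (6), $\|W'-\chi(W)\|\le\beta+\beta^2\le2\beta$. ∎

**Lemma 13.** Let $\chi(x)=\sin x$ and $n\ge1$. There are $d^{O(n)}$-sparse matrices $W'$ and $Z$ with
$$\|W'^TW'+Z^TZ-I\|\le\frac6{(n+1)!},\qquad\|W'-\chi(W)\|\le\frac1{(n+1)!}.$$
The matrix $W'$ vanishes on the zero rows of $W$, and $Z$ has $r$ rows.

*Proof.* Let $s_n$ and $c_n$ be the Taylor polynomials of sine and cosine through degree $n$. Their errors on $[-1,1]$ are at most $1/(n+1)!$. Hence $|s_n^2+c_n^2-1|\le6/(n+1)!$ there.

Take $W'=s_n(W)$ and $Z=c_n((W^TW)^{1/2})$. The first is $W$ times a polynomial in $W^TW$, and the second is a polynomial in $W^TW$. ∎

### B.2 Proof of Theorem 10

Use Lemma 12 for the exact statement and Lemma 13 for the approximate one. In both cases $\chi$ is odd and strictly increasing on $[-1,1]$, with $\chi(1)<1$.

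Extend $g\circ\chi^{-1}$ by constants to an odd continuous function on $[-1,1]$. By the Weierstrass theorem and a slight rescaling, there is an odd polynomial $h(x)=xf(x^2)$ such that, on $[-1,1]$,
$$|h|\le1,\qquad|h\circ\chi-g|\le\tau/2 .$$
This polynomial depends only on $g$, $\tau$ and $\chi$.

The map $W'\mapsto h(W')=W'f(W'^TW')$ is Lipschitz in spectral norm on the unit ball, with a constant depending only on $f$. Take $\beta$ small enough in Lemma 12, or $n$ at least a large enough constant in Lemma 13. Then $\|W'\|\le1$ and $\|h(W')-g(W)\|\le\tau$.

By the Markov–Lukács theorem, write $1-sf(s)^2=sf_1(s)^2+(1-s)f_2(s)^2$. With $\Theta=W'^TW'$, put
$$Y_0=W'f(\Theta),\qquad Y_1=\begin{bmatrix}W'f_1(\Theta)\\ Zf_2(\Theta)\end{bmatrix},$$
and discard the zero rows of $Y_1$. Since $W'$ has at most $kr$ nonzero rows, $Y_1$ has at most $C_2kr$ rows. Furthermore,
$$Y_0^TY_0+Y_1^TY_1-I=f_2(\Theta)\,(\Theta+Z^TZ-I)\,f_2(\Theta).$$

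With Lemma 12 the right side is zero. With Lemma 13 its norm is $O_{g,\tau}(1/(n+1)!)$, which is at most $e^{-\ell}$ for some $n=O_{g,\tau}(\ell/\log\ell)$. The degrees of $f,f_1,f_2$ depend only on $g$ and $\tau$, so the stated cardinalities follow. ∎

### B.3 Upper Bounds in Theorem 4

Set $C_0=C_2+1$, so that $X$ has at least $C_2kr$ zero rows. Run Algorithm 1, using the exact form of Theorem 10 for part (i) and the approximate form for part (ii). The theorem applies because $\|W\|\le\|X\|/2\le1$.

The matrices $I_{\mathcal H}$, $Y_0$ and $Y_1$ occupy disjoint sets of rows. So $Y^\pm$ and the output $Y$ have tolerance at most $\min\{\eta,\theta\}$. Since $d=O_\varepsilon(k)$, they have the required cardinality. It remains to bound the explained variance.

Put $\Omega=[I_{\mathcal H},Y_0]$. By the parallelogram law, the chosen sign satisfies $\|AY^\pm\|_F\ge\|A\Omega\|_F$. The matrix $I_{\mathcal H}$ has at most $\theta r$ columns, and $YY^T\preceq(1+\theta)\Pi_Y$. Hence
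$$\|A\Omega\|_F^2\le(1+\theta)\|AY\|_F^2\le(1+\theta)^2\|A\Pi_Y\|_F^2.\tag{7}$$

Let $\Delta$ be obtained from $(W^TW)^{1/2}$ by raising every eigenvalue below $\theta$ to $\theta$. Then $g(W)\Delta=W$ and $\Delta^2\preceq W^TW+\theta^2I$. The orthonormal basis $U=X(X^TX)^{-1/2}$ factors as
$$U=[I_{\mathcal H},\,g(W)]\;\Xi,\qquad\Xi=\begin{bmatrix}I_{\mathcal H}^TX\\2\Delta\end{bmatrix}(X^TX)^{-1/2}.$$
Here $\Xi^T\Xi\preceq I+4\theta^2(X^TX)^{-1}\preceq(1+8\theta^2)I$. Since $\theta\le1/8$, this gives $\|\Xi\|\le1+\theta$.

The matrix $g(W)-Y_0$ has rank at most $r$ and norm at most $\theta$. By the optimality of PCA, $\|A(g(W)-Y_0)\|_F\le\theta\|AV\|_F$. Together with (7) and $\|A\Pi_Y\|_F\le\|AV\|_F$, we obtain
$$\|A\Pi_X\|_F=\|AU\|_F\le(1+\theta)\big(\|A\Omega\|_F+\theta\|AV\|_F\big)\le\|A\Pi_Y\|_F+4\theta\|AV\|_F .$$
Both $\|A\Pi_X\|_F$ and $\|A\Pi_Y\|_F$ are at most $\|AV\|_F$. Therefore
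$$\mathrm{CPEV}(X)-\mathrm{CPEV}(Y)\le8\theta\,\mathrm{CPEV}(V)=\varepsilon\,\mathrm{CPEV}(V).\qquad∎$$
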